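# Sticking the landing or subsampling, but not both: the query complexity of doubly stochastic variational inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Black-box variational inference can be made cheaper by subsampling the data, or by using the "sticking the landing" estimator, whose noise at the optimum vanishes as the posterior approaches a Gaussian. Domke, Garrigos and Gower left open whether their guarantee for the second technique survives the first. We show that, in the worst case, no algorithm obtains both savings. For smooth, strongly log-concave, nearly Gaussian posteriors in high dimension, we determine the required number of single-datum gradient evaluations up to logarithmic factors. It is the smaller of two costs: that of a subsampled method that ignores Gaussianity, and that of a full-batch method that exploits it.

## 1 Introduction

Consider a model $p(z,x)=p(z)\prod_{n=1}^N p(x_n|z)$ with latent variables $z\in\mathbb R^d$, and write

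$$V(z):=-\log p(z,x)=\frac1N\sum_{n=1}^N V_n(z),\qquad V_n(z):=-\log p(z)-N\log p(x_n|z).$$

Gaussian variational inference (VI) fits $q_w=\mathcal N(m,CC^\top)$, with $w=(m,C)$, by minimizing the negative evidence lower bound (ELBO). Up to a constant, this is

$$f(w):=\underbrace{\mathbb E_{u\sim\mathcal N(0,I)}V(m+Cu)}_{l(w)}\ \underbrace{-\log\det C}_{h(w)}.$$

Domke, Garrigos and Gower [1] analyzed stochastic gradient descent (SGD) on $f$. If $V$ is $\mu$-strongly convex and $M$-smooth, their bounds give $\mu\,\mathbb E\|w-w^*\|^2\le\epsilon$ after order $\kappa^2d^2/\epsilon$ iterations, where $\kappa=M/\mu$. They also showed that the noise of the "sticking the landing" (STL) estimator [2] at the optimum is governed by a constant $K$ measuring how far the posterior is from Gaussian. When $K=0$, convergence is exponentially fast.

With many data, one would like each iteration to touch a single $V_n$ [3]. The Discussion of [1] notes that this inflates their other noise bounds by a factor between $1$ and $N$, and leaves the case of STL open. There is some reason for optimism, since variance reduction lets finite-sum optimization combine single-datum iterations with exponential convergence [4]. We show that VI behaves differently.

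> **Central contributions (Informal).** Suppose each $V_n$ is $M$-smooth, $V$ is $\mu$-strongly convex with known minimizer, and $K\le\mu$. In high dimension, the number of evaluations of single gradients $\nabla V_n$ that is necessary and sufficient to optimize the ELBO to accuracy $\epsilon$ is, up to logarithmic factors,
> $$\min\left\{\frac{M^2}{\mu^2}\frac{d^2}{\epsilon},\quad N\Big(d+\frac{K^2}{\mu^2}\frac{d^2}{\epsilon}\Big)\right\}.$$
> The lower bound covers every randomized adaptive algorithm (Cor. 8).
>
> - The first term is the rate of [1]. With enough data it cannot be improved in $d$, $\kappa$ or $\epsilon$, even for an exactly Gaussian posterior.
> - The second term is attained without subsampling. Near-Gaussianity helps only when $K\lesssim M/\sqrt N$, and only after order $d$ passes through the data.
>
> If every $V_n$ is itself a quadratic plus a $J$-smooth function, then $NK^2$ improves to $\min\{J^2,NK^2\}$. This is also sharp.

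The argument has three steps.

1. We construct smooth random functions, called *lifted quadratics*, for which a gradient evaluation reveals at most one product with a very large matrix.
2. We add an independent copy to each datum. Averaging shrinks these perturbations by $\sqrt N$, so the posterior is nearly Gaussian, but each query encounters one at full strength.
3. We match the resulting bounds using proximal SGD with quadratic control variates.

### 1.1 Related work

Kim, Ma and Gardner [5] refine the noise bound for STL and show that their variance bound is essentially tight for that estimator. Domke [6] and Kim et al. [7] give upper bounds for subsampled estimators, and Wang, Geffner and Domke [8] design a control variate for both sources of noise. These works study particular methods, whereas our lower bound applies to all methods.

The closest lower bound is due to Park, Jang and Chen [9]. They prove that Gaussian VI needs $\kappa^{1-o(1)}$ full-batch queries at constant accuracy, in dimension $\Theta(\log^2\kappa)$. That result does not address subsampling, near-Gaussianity, or growth in $d$ and $1/\epsilon$. They also analyze a finite-difference control variate. Our upper bound uses this idea, along with the quadratic control variates of [8, 10].

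The conditioning argument in Theorem 5 is due to Simchowitz, El Alaoui and Recht [11], and Chewi et al. [12] use matrix-vector lower bounds for Gaussian sampling. Our lifting was suggested by the use of squared kernels in quadrature lower bounds [13].

## 2 Properties of subsampled VI problems

### 2.1 Structural properties and assumptions

We take $C$ symmetric, set $h=+\infty$ unless $C\succ0$, and write $\|w\|^2=\|m\|^2+\|C\|_F^2$. A function is *$s$-smooth* if its gradient is $s$-Lipschitz.

If $F$ is $s$-smooth or $\mu$-strongly convex, then so is $w\mapsto\mathbb EF(m+Cu)$ [14, Thms. 1 and 9]. Also, $h$ is closed and convex. Hence, when $V$ is smooth and $\mu$-strongly convex, $f$ has a unique minimizer $w^*=(m^*,C^*)$ and

$$f(w)-f(w^*)\ge\tfrac\mu2\|w-w^*\|^2.\tag{1}$$

Stationarity gives $\mathbb E_{q_{w^*}}\langle\nabla V(z),z\rangle=d$ and the first identity below. If $\nabla V(0)=0$, strong convexity then gives the second:

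$$H^*:=(C^*)^{-2}=\mathbb E_{q_{w^*}}\nabla^2V,\qquad \|w^*\|^2\le d/\mu.\tag{2}$$

**Definition 1.** For $K\ge0$ and $0\le J\le M$, the class $\mathcal P$ consists of the tuples $(V_1,\dots,V_N)$ such that:

1. each $V_n$ is $M$-smooth, and $V$ is $\mu$-strongly convex with $\nabla V(0)=0$;
2. the residual $\log p(\cdot,x)-\log q_{w^*}$ is $K$-smooth;
3. each $V_n$ is a quadratic plus a $J$-smooth function.

A *query* is a pair $(n,z)$, and its answer is $(V_n(z),\nabla V_n(z))$.

The constant $K$ is the one in [1, Thm. 4], and it is zero for a Gaussian posterior. The third condition is vacuous when $J=M$. Fixing the mode separates the cost of VI from that of MAP estimation, and only strengthens a lower bound.

### 2.2 Gradient estimators

Following [1], an unbiased estimator $\mathsf g$ of $\nabla f(w)$ is *quadratically bounded* if $\mathbb E\|\mathsf g\|^2\le a\|w-w^*\|^2+b$. The bound of [1] for full-batch STL has $b$ proportional to $K^2$. A literal extension to subsampling would therefore have $b=0$ for Gaussian posteriors. For estimators without memory, this is easy to rule out.

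**Proposition 2.** Suppose an estimator is computed from $w$, fresh randomness, and at most $N-1$ of the functions $V_n$. It cannot be both unbiased and almost surely zero at $w^*$ for all targets $V_n(z)=c_n\|z\|^2$ with $c_n\in[\frac12,\frac32]$.

### 2.3 Challenges for lower bounds

Proposition 2 says little about the cost of inference. The same obstruction occurs in finite-sum optimization, where memory removes it. A bound for all algorithms has to overcome two issues.

First, the oracle is exact. An algorithm can cluster its queries to extract high-order derivatives, so we cannot treat its observations as independently noisy.

Second, quadratic examples are learned completely after $O(Nd)$ queries. Beyond that budget, we need functions with many more degrees of freedom and uniformly bounded Hessians.

## 3 Lower bounds with lifted quadratics

The tools in this section do not depend on a posterior, and may be useful for other integration problems. They are proved in Section 7.

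**Definition 3.** For an integer $k\ge1$ and a symmetric matrix $Z$ acting on $(\mathbb R^d)^{\otimes k}$, the *lifted quadratic* of $Z$ is

$$\varphi_Z(z):=\frac{\langle z^{\otimes k},Zz^{\otimes k}\rangle}{\|z\|^{2k-2}},\qquad\varphi_Z(0):=0.$$

This function is even in $z$ and linear in $Z$. It has two further properties that we use repeatedly.

- Ordinary quadratics are included, since $\varphi_{A\otimes I}(z)=z^\top Az$.
- The product $Zz^{\otimes k}$ determines both $\varphi_Z(z)$ and $\nabla\varphi_Z(z)$. Indeed, the derivative of the numerator along $v$ is $2\langle\partial_v z^{\otimes k},Zz^{\otimes k}\rangle$.

A *GOE matrix* is a random symmetric matrix $W$ with $\langle W,X\rangle\sim\mathcal N(0,\|X\|_F^2)$ for every symmetric $X$. The next result shows that increasing $k$ costs little in smoothness, while rapidly reducing the effect of $\varphi_W$ on Gaussian averages.

**Theorem 4.** Let $d\ge4$, let $W$ be a GOE matrix on $(\mathbb R^d)^{\otimes k}$, and put $L:=51\sqrt{k^5d}$.

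1. With probability at least $1-2e^{-2d}$, the function $\varphi_W$ is $L$-smooth.
2. Let $l_W(m,C):=\mathbb E_u\varphi_W(m+Cu)$. If $C\succ0$ and $\frac49I\preceq C^2\preceq\frac47I$, then
$$\mathbb E_W\|\nabla l_W(0,C)\|^2\le 9d^4(2k/d)^k.$$
For $k=1$, the left side is also at most $4d^2$.

The information revealed by a product does not depend on the size of the matrix.

**Theorem 5.** Let $Z_n=X+\eta W_n$, where $X$ is symmetric, $\eta>0$, and $W_1,\dots,W_N$ are independent GOE matrices. Let $P_X$ be the law of the transcript of a randomized adaptive algorithm that requests at most $Q$ products $Z_nv$. Then

$$\mathrm{KL}(P_X\,\|\,P_0)\le Q\|X\|_{\rm op}^2/\eta^2.$$

## 4 The cost of solving subsampled VI

We now return to VI. Proofs are in Sections 8 and 9. The symbols $\lesssim$ and $\gtrsim$ hide universal constants.

**Theorem 6 (Lower bound).** There is a universal $d_0$ such that the following holds. Let $d\ge d_0$, $N\le e^d$, $M\ge4\mu$ and $0<\epsilon\le1$. Suppose an algorithm makes at most $Q$ queries and, for every target in $\mathcal P$, returns $\hat w$ with $\frac\mu2\|\hat w-w^*\|^2\le\epsilon$ with probability at least $2/3$. Then, even if $K=J=0$,

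$$Q\gtrsim\min\Big\{\frac{M^2d^2}{\mu^2\epsilon},\ Nd\Big\}.\tag{3}$$

Moreover, for every positive integer $k$ with $(d/2k)^k\ge d^3/\epsilon$,

$$Q\gtrsim\frac{\min\{J^2,\,NK^2,\,N\mu^2\}}{k^5}\cdot\frac{d^2}{\mu^2\epsilon}.\tag{4}$$

The hard targets satisfy $\nabla V_n(0)=0$ for all $n$. When $M=4\mu$, every $V_n$ in these targets is strongly convex.

**Theorem 7 (Upper bound).** Let $d\ge2$ and $0<\epsilon\le1$, and define

$$\mathcal Q(\epsilon):=\min\Big\{\frac{M^2d^2}{\mu^2\epsilon},\ \ Nd+\min\{J^2,NK^2\}\frac{d^2}{\mu^2\epsilon}\Big\}.$$

There is an algorithm that makes $O(\mathcal Q(\epsilon))$ queries and, for every target in $\mathcal P$, returns $\hat w$ with $f(\hat w)-f(w^*)\le\epsilon$ with probability at least $2/3$.

**Corollary 8 (Query complexity).** In the setting of Theorem 6, assume that $K\le\mu$ or $N\ge\kappa^2$. Let $Q^*(\epsilon)$ be the least budget that guarantees $f(\hat w)-f(w^*)\le\epsilon$ with probability $2/3$ on $\mathcal P$. For every $k$ as in (4),

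$$k^{-5}\mathcal Q(\epsilon)\lesssim Q^*(\epsilon)\lesssim\mathcal Q(\epsilon).$$

If $\epsilon\ge e^{-d/10}$, we may take $k=\lceil\log(d^3/\epsilon)\rceil$. If $\epsilon\ge d^{-\alpha}$ for a fixed integer $\alpha$, we may take $k=2\alpha+6$ once $d\ge4k^2$. At polynomial accuracy, the bounds therefore match up to a constant depending only on $\alpha$.

For $J=M$, the regimes are as follows.

| Regime | Cost | Optimal strategy |
|---|---|---|
| $K\ge M/\sqrt N$ or $\epsilon\ge\kappa^2d/N$ | $\kappa^2d^2/\epsilon$ | Subsample, ignoring Gaussianity |
| Otherwise, if $\epsilon\ge K^2d/\mu^2$ | $Nd$ | Use $O(d)$ full gradients |
| Otherwise | $NK^2d^2/(\mu^2\epsilon)$ | Full-batch SGD with a control variate |

For example, take a Gaussian posterior with $\kappa=4$. Full-batch STL uses $O(Nd\log(d/\epsilon))$ queries [1, Cor. 14]. By analogy with finite-sum optimization, one might hope to replace $Nd$ by $N+d$. Equation (3) shows that $Nd$ is necessary once $\epsilon\le d/N$.

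We can also state the result in terms of noise bounds, now allowing memory.

**Corollary 9 (Estimators with memory).** In the setting of Theorem 6, suppose a procedure makes at most $\beta$ queries per call and keeps arbitrary state. Suppose that, for every target in $\mathcal P$ and every $w$ with $C\succeq I/\sqrt M$, its output is quadratically bounded with constants $(a,b)$, conditionally on the past. Then (3) and (4) hold with $Q$ replaced by

$$\beta\Big(1+\frac a{\mu^2}+\frac b{\mu\epsilon}\Big)\log\frac{12d}\epsilon.$$

To interpret this, take $J=M=4\mu$ and $K\le\mu/\sqrt N$. At accuracies where the $b$ term dominates, we need $b\gtrsim(N/\beta)K^2d^2/\mu$ up to logarithms. Yet every $V_n$ in the hard targets is $M$-smooth and stationary at zero, so the bound of [1, Thm. 2] holds unchanged for the subsampled plain estimator. The same targets thus exhibit both ends of the range from $1$ to $N$.

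## 5 Discussion

The lower bound requires an assumption beyond near-Gaussianity of the posterior if both savings are wanted. Theorem 7 shows that near-Gaussianity of the individual factors suffices, although the cost $Nd$ remains.

Hessian-vector products do not evade the bound. At $z\ne0$, the vector $\nabla^2\varphi_Z(z)v$ is determined by $Zz^{\otimes k}$ and $Z\,\partial_vz^{\otimes k}$. Allowing such queries changes Theorem 6 by a factor of two.

Some cases remain open. For large $\kappa$, our hard targets have a log-concave posterior but need not have log-concave factors. With log-concave factors, we establish sharpness only at constant $\kappa$. Our bounds also need not match when $K>\mu$ and $N<\kappa^2$, and we have not optimized the factor $k^5$.

Finally, we count queries and not arithmetic. The hard factors depend on all $d$ directions, so more structured models, such as generalized linear models, may be cheaper.

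## 6 Notations

We write $\operatorname{sym}(X)=(X+X^\top)/2$, and $u,u'$ denote independent standard Gaussian vectors. Hessians of smooth functions are understood almost everywhere.

Rescaling $z$ preserves the ELBO gap, the quantity $\mu\|w-w^*\|^2$, and the ratios of $M,K,J$ to $\mu$. We therefore set $\mu=1$ in all proofs.

## 7 Proofs for lifted quadratics

### 7.1 Smoothness

*Proof of Theorem 4, part 1.* Let $\Gamma=\max_{\|\theta\|=1}|\varphi_W(\theta)|$. On any plane through the origin, polar coordinates give $\varphi_W=\rho^2t(\vartheta)$. Here $t$ is a trigonometric polynomial of degree at most $2k$, with $|t|\le\Gamma$. Bernstein's inequality gives $|t'|\le2k\Gamma$ and $|t''|\le4k^2\Gamma$.

In the orthonormal polar frame, the Hessian of this restriction is

$$\begin{pmatrix}2t&t'\\t'&2t+t''\end{pmatrix},$$

whose norm is at most $(2+2k+4k^2)\Gamma\le8k^2\Gamma$. Any point and direction lie in such a plane, so $\|\nabla^2\varphi_W(z)\|_{\rm op}\le8k^2\Gamma$ for $z\neq0$. By homogeneity, the gradient is continuous at the origin and vanishes there. Hence $\varphi_W$ is $8k^2\Gamma$-smooth.

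It remains to bound $\Gamma$. The unit sphere has a Euclidean $1/(2\pi k)$-net with at most $(1+4\pi k)^d\le(14k)^d$ points. Every unit vector is within geodesic distance $1/(4k)$ of this net. The bound on $t'$ therefore shows that $\Gamma$ is at most twice the maximum of $|\varphi_W|$ on the net. Each value on the net is standard Gaussian, so

$$\mathbb P\big(\Gamma>2\sqrt{10kd}\big)\le2(14k)^de^{-5kd}\le2e^{-2d}.$$

We conclude using $16\sqrt{10}\le51$. ∎

### 7.2 Gaussian averages

*Proof of Theorem 4, part 2.* The gradient with respect to $m$ vanishes because $\varphi_W$ is even. By Gaussian integration by parts, the gradient with respect to $C$ is $\operatorname{sym}(C^{-1}S)$, where

$$S=\mathbb E_u[\varphi_W(Cu)(uu^\top-I)].$$

Put $z=Cu$ and $z'=Cu'$. The definition of a GOE matrix gives

$$\mathbb E_W[\varphi_W(z)\varphi_W(z')]=\|z\|^2\|z'\|^2\cos^{2k}(z,z').$$

Since $\|z\|\le\|u\|$ and $\|uu^\top-I\|_F\le\|u\|^2+\sqrt d$, it follows that

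$$\mathbb E_W\|S\|_F^2\le\mathbb E\big[\omega(u)\omega(u')\cos^{2k}(z,z')\big],\qquad\omega(u):=\|u\|^2(\|u\|^2+\sqrt d).$$

The bounds on $C$ imply

$$\cos^2(z,z')=\frac{\langle u,C^2u'\rangle^2}{\|Cu\|^2\|Cu'\|^2}\le\frac97\cos^2(u,C^2u').$$

Conditionally on $u'$ and $\|u\|$, the last cosine is distributed as a coordinate $\theta_1$ of a uniform unit vector. By the AM–GM inequality,

$$\mathbb E\theta_1^{2k}=\prod_{j=0}^{k-1}\frac{2j+1}{d+2j}\le(k/d)^k.$$

Also $\mathbb E\omega(u)=d^2+2d+d^{3/2}\le2d^2$. Thus $\mathbb E_W\|S\|_F^2\le4d^4(2k/d)^k$, and the claim follows from $\|C^{-1}\|_{\rm op}^2\le9/4$.

For $k=1$, the gradient is $(0,\operatorname{sym}(2WC))$. Its expected squared norm is at most $4\mathbb E\|W\|_F^2=2d(d+1)\le4d^2$. ∎

### 7.3 Information in a product

*Proof of Theorem 5.* Condition on the algorithm's internal randomness. By linearity, we may assume that each vector submitted to $Z_n$ is a unit vector orthogonal to those previously submitted to $Z_n$. Queries in their span reveal nothing and can be dropped. Let $\Pi_n$ project onto the orthogonal complement of the previous vectors.

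We maintain by induction that, given the transcript, the matrices $\Pi_nW_n\Pi_n$ are independent GOE matrices on the ranges of the $\Pi_n$.

Consider a new query $(n,v)$. By symmetry of $Z_n$, the component $(I-\Pi_n)Z_nv$ is a function of earlier answers, and this function does not depend on $X$. The other component has conditional law

$$\Pi_nZ_nv\sim\mathcal N\Big(\Pi_nXv,\ \tfrac{\eta^2}2(\Pi_n+vv^\top)\Big).$$

In an orthonormal basis of the range of $\Pi_n$ that starts with $v$, this reveals the first column of $\Pi_nW_n\Pi_n$. That column is independent of the remaining principal block, which proves the induction step.

The displayed covariance is at least $\frac{\eta^2}2\Pi_n$. Each query therefore contributes conditional KL divergence at most $\|X\|_{\rm op}^2/\eta^2$. The chain rule completes the proof. ∎

## 8 Lower bounds for subsampled VI

### 8.1 Estimators without memory

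*Proof of Proposition 2.* Let $w^\circ$ be optimal for $V(z)=\|z\|^2$, and let $\delta=1/(2N)$. Define target $0$ by $c_n=1+\delta$ for all $n$. For $j=1,\dots,N$, define target $j$ by changing only $c_j$, to $1-(N-1)\delta$. Each target $j\ge1$ has $V(z)=\|z\|^2$, so the estimator returns zero almost surely at $w^\circ$.

Run the estimator at $w^\circ$ on all these targets, with the same randomness. On target $0$ it omits some index $j$, and so returns the same output as on target $j$. It is therefore almost surely zero on target $0$ as well. But $\nabla f(w^\circ)\ne0$ for that target, so the estimator is biased. ∎

### 8.2 Arbitrary algorithms

We first record a standard packing argument.

**Lemma 10.** There is a universal $c_1>0$ such that, for all sufficiently large $d$ and all $\delta>0$, there is a set $\mathcal A$ of symmetric $d\times d$ matrices with

$$\log|\mathcal A|\ge d^2/16,\qquad\|A\|_{\rm op}\le\delta,\qquad\|A-A'\|_F\ge c_1\delta\sqrt d$$

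for all distinct $A,A'\in\mathcal A$.

*Proof.* A symmetric sign matrix has $D=d(d+1)/2$ free entries. At least half of these matrices have operator norm at most $c_2\sqrt d$, for a universal $c_2$ [15, Cor. 4.4.8]. By Hoeffding's inequality, a Hamming ball of radius $D/4$ contains at most a fraction $e^{-D/8}$ of all of them.

Greedy selection therefore gives at least $\frac12e^{D/8}$ matrices of norm at most $c_2\sqrt d$, with pairwise squared Frobenius distances at least $D$. Multiply them by $\delta/(c_2\sqrt d)$. ∎

*Proof of Theorem 6.* We prove both bounds with one construction, using different parameters.

- For (3), take $k=1$ and $\tau=\frac14\min\{M,\sqrt{N\epsilon/d}\}$.
- For (4), take the given $k$ and $\tau=\frac14\min\{J,\sqrt NK,\sqrt N\}$. We may assume $\tau>0$.

In both cases $\tau\le\frac14\min\{M,\sqrt N\}$, and it suffices to prove that $Q\gtrsim\tau^2d^2/(k^5\epsilon)$.

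**The targets.** Take $\mathcal A$ from Lemma 10 with $\delta=(24/c_1)\sqrt{\epsilon/d}$. For $d_0$ large enough, $\delta\le1/8$. Put $\eta=\tau/L$. Draw $A$ uniformly from $\mathcal A$, draw independent GOE matrices $W_n$, and set

$$Z_n=A\otimes I+\eta W_n,\qquad V_n(z)=\|z\|^2+\varphi_{Z_n}(z).$$

The matrix $\widetilde W=N^{-1/2}\sum_nW_n$ is again GOE, and

$$V_n(z)=z^\top(I+A)z+\eta\varphi_{W_n}(z),\qquad V(z)=z^\top(I+A)z+\frac\eta{\sqrt N}\varphi_{\widetilde W}(z).$$

The common quadratic has Hessian between $\frac74I$ and $\frac94I$. On its own, it would have the variational solution $w_A=(0,C_A)$, where $C_A=(2I+2A)^{-1/2}$.

**The targets belong to $\mathcal P$.** By Theorem 4, the functions $\varphi_{W_1},\dots,\varphi_{W_N},\varphi_{\widetilde W}$ are all $L$-smooth, except with probability at most $2(N+1)e^{-2d}\le4e^{-d}$. On this event:

- Each $V_n$ is stationary at zero and has smoothness constant at most $\frac94+\tau\le M$.
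- We have $\nabla^2V\succeq(\frac74-\tau/\sqrt N)I\succeq I$.
- For (3), all functions are quadratic, so conditions 2 and 3 of Definition 1 hold with $K=J=0$.
- For (4), each $V_n$ is a quadratic plus a $\tau$-smooth function, and $\tau\le J$. By (2), $\|\nabla^2V-H^*\|_{\rm op}\le2\tau/\sqrt N\le K$.

If $M=4$, then $\tau\le1$, so also $\nabla^2V_n\succeq\frac34I$ for every $n$.

**The solution is close to $w_A$.** Since $w_A$ is optimal for the quadratic part,

$$\nabla f(w_A)=\frac{\eta}{\sqrt N}\nabla l_{\widetilde W}(w_A).$$

Theorem 4 bounds its expected squared norm by

$$\frac{4\tau^2d}{51^2N}\quad\text{for (3)},\qquad\frac{9\tau^2d^3(2k/d)^k}{51^2N}\quad\text{for (4)}.$$

Both are at most $\epsilon/200$. By Markov's inequality, with probability at least $0.99$ the target is in $\mathcal P$ and $\|\nabla f(w_A)\|^2\le\epsilon$. Strong convexity then gives $\|w^*-w_A\|\le\sqrt\epsilon$.

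On targets outside $\mathcal P$, stop the algorithm after at most $Q$ queries and allow any output. With overall probability at least $0.99\cdot\frac23>0.6$,

$$\|\hat w-w_A\|\le(1+\sqrt2)\sqrt\epsilon<3\sqrt\epsilon.\tag{5}$$

**The output identifies $A$.** We have $\|C_A^{-1}\|_{\rm op}\le3/2$ for all $A\in\mathcal A$. Hence

$$2\|A-A'\|_F=\|C_A^{-2}-C_{A'}^{-2}\|_F\le2(3/2)^3\|C_A-C_{A'}\|_F.$$

Distinct points $w_A$ are therefore at distance at least $\frac14c_1\delta\sqrt d=6\sqrt\epsilon$. Whenever (5) holds, choosing the nearest such point to $\hat w$ recovers $A$.

**Identifying $A$ requires many queries.** Each query to $V_n$ can be answered using one product with $Z_n$. The mutual information between $A$ and the transcript of products is at most $\max_A\mathrm{KL}(P_{A\otimes I}\|P_0)$. By Theorem 5, this is at most $Q\delta^2/\eta^2$. Fano's inequality gives

$$0.6\le\frac{Q\delta^2/\eta^2+\log2}{d^2/16}.$$

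For $d_0$ large enough, we obtain

$$Q\ge\frac{\eta^2d^2}{32\,\delta^2}\gtrsim\frac{\tau^2d^2}{k^5\epsilon}.\qquad∎$$

### 8.3 Estimators with memory

*Proof of Corollary 9.* Run projected SGD on $\{C\succeq I/\sqrt M\}$, which contains $w^*$ by (2). Start from $w^0=(0,I/\sqrt M)$, so that $\|w^0-w^*\|^2\le4d$. For a constant stepsize $\gamma\le\min\{1/(2a),2\}$, [1, Thm. 10] gives

$$\mathbb E\|w^T-w^*\|^2\le4d(1-\gamma/2)^T+2\gamma b.$$

Take $\gamma=\min\{1/(2a),2,\epsilon/(6b)\}$ and $T=\lceil(2/\gamma)\log(12d/\epsilon)\rceil$. The right side is then at most $2\epsilon/3$. By Markov's inequality, Theorem 6 applies with $Q=\beta T$. ∎

## 9 Matching algorithms

### 9.1 Proximal SGD with a quadratic control variate

**Lemma 11.** Suppose $\hat H\succeq0$ is known and $\rho(z):=V(z)-\frac12z^\top\hat Hz$ is $s$-smooth. Suppose we can evaluate independent copies of a random vector field $G$ with

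$$\mathbb EG(z)=\nabla\rho(z),\qquad\mathbb E\|G(z)\|^2\le s^2\|z\|^2.$$

Then $T\ge1$ evaluations suffice to produce $\hat w$ with $\mathbb Ef(\hat w)-f(w^*)\le73s^2d^2/T$.

*Proof.* By (2), we may restrict $f$ to the ball $\|w\|^2\le d$. Write the restricted objective as $\ell+\psi$, where $\ell(w)=\mathbb E\rho(m+Cu)$ and

$$\psi(w)=\tfrac12m^\top\hat Hm+\tfrac12\operatorname{tr}(C\hat HC)+h(w)$$

on the ball, with $\psi=+\infty$ outside. The function $\psi$ is known, closed and convex. The function $\ell$ is $s$-smooth, and $\nabla\ell(0)=0$.

For $z=m+Cu$, the vector $g=(G(z),\operatorname{sym}(G(z)u^\top))$ is unbiased for $\nabla\ell(w)$. On the ball,

$$\mathbb E\|g\|^2\le s^2\,\mathbb E\|z\|^2(1+\|u\|^2)=s^2\big((d+1)\|m\|^2+(d+3)\|C\|_F^2\big)\le s^2d(d+3)=:\sigma^2.$$

Start at a minimizer $w_0$ of $\psi$, and iterate

$$w_{t+1}=\operatorname{prox}_{\gamma_t\psi}(w_t-\gamma_tg_t),\qquad\gamma_t=\frac4{t+t_0},\qquad t_0=1+16s^2.$$

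Let $\Delta_t=\|w_t-w^*\|^2$. Since $\nabla\ell(w_0)$ is a subgradient of the restricted objective at $w_0$, strong convexity gives $\Delta_0\le s^2d$. Also $\Delta_0\le4d$. Together, these give $t_0\Delta_0\le65s^2d$.

Put $e_t=w_{t+1}-w_t$, $\xi_t=g_t-\nabla\ell(w_t)$ and $F_t=f(w_t)-f(w^*)$. The vector $\nabla\ell(w_{t+1})-g_t-e_t/\gamma_t$ is a subgradient of the restricted objective at $w_{t+1}$. Strong convexity of that objective and smoothness of $\ell$ imply

$$2\gamma_tF_{t+1}+(1+\gamma_t)\Delta_{t+1}\le\Delta_t-\|e_t\|^2+2\gamma_t\|e_t\|\big(s\sqrt{\Delta_{t+1}}+\|\xi_t\|\big)-2\gamma_t\langle\xi_t,w_t-w^*\rangle.$$

By Young's inequality, the terms involving $e_t$ sum to at most $2\gamma_t^2(s^2\Delta_{t+1}+\|\xi_t\|^2)$. Taking expectations and using $2\gamma_t^2s^2\le\gamma_t/2$ gives

$$2\gamma_t\mathbb EF_{t+1}+(1+\gamma_t/2)\mathbb E\Delta_{t+1}\le\mathbb E\Delta_t+2\gamma_t^2\sigma^2.$$

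Multiplying by $j(j+1)$, where $j=t+t_0\ge1$, we obtain

$$8(j+1)\mathbb EF_{t+1}+(j+1)(j+2)\mathbb E\Delta_{t+1}\le j(j+1)\mathbb E\Delta_t+64\sigma^2.$$

Sum over $t=0,\dots,T-1$, and let $\hat w$ be the average of the $w_{t+1}$ with weights $j+1$. The weights sum to at least $\max\{T(t_0+1),T^2/2\}$. Jensen's inequality yields

$$\mathbb Ef(\hat w)-f(w^*)\le\frac{t_0\Delta_0}{8T}+\frac{16\sigma^2}T\le\frac{73s^2d^2}T.\qquad∎$$

### 9.2 Learning the control variate

Finite differences in a fixed basis can lose a dimension-dependent factor in operator norm. A random basis avoids this loss.

**Lemma 12.** Let $d\ge2$, let $H$ be symmetric, and suppose $F(z)-\frac12z^\top Hz$ is $s$-smooth. Let $o_1,\dots,o_d$ be the columns of a uniformly random $O\in SO(d)$, and define

$$B(F):=\frac12\sum_{i=1}^d\big(\nabla F(o_i)-\nabla F(-o_i)\big)o_i^\top.$$

Then $\mathbb E\|B(F)-H\|_{\rm op}^2\lesssim s^2$.

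*Proof.* Let $r$ be the odd part of $z\mapsto\nabla F(z)-Hz$, which is $s$-Lipschitz. Then $B(F)-H=RO^\top$, where $R$ has columns $r(o_i)$.

For unit vectors $x,y$, the function $O\mapsto x^\top Ry$ has mean zero, because each $o_i$ is uniform on the sphere. By Cauchy–Schwarz, it is $s$-Lipschitz in Frobenius norm. Concentration on $SO(d)$ [15, Thm. 5.2.7] therefore gives

$$\mathbb P(|x^\top Ry|>st)\le2e^{-cdt^2}$$

for a universal $c>0$. Taking $x$ and $y$ in $1/4$-nets of size at most $9^d$, we get

$$\mathbb P(\|R\|_{\rm op}>2st)\le2\cdot81^de^{-cdt^2}.$$

Integrating this tail bound proves the claim. ∎

### 9.3 Query counts

*Proof of Theorem 7.* We give three methods, of which the algorithm runs the cheapest. Each applies Lemma 11 with $T=1+\lceil438s^2d^2/\epsilon\rceil$. By Markov's inequality, that stage fails with probability at most $1/6$.

**Subsampling.** Take $\hat H=0$ and $G(z)=\nabla V_n(z)-\nabla V_n(0)$, with $n$ uniform. Lemma 11 applies with $s=M$, and each evaluation costs two queries. The total is $O(M^2d^2/\epsilon)$.

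The other two methods share a preprocessing stage. Using $N(2d+1)$ queries and one common basis, compute every $\nabla V_n(0)$ and $B_n=B(V_n)$. Their matrix average is $B=B(V)$. Let $\hat H$ be a symmetric positive semidefinite matrix nearest to $B$ in operator norm.

Choose symmetric $H_n$ such that $V_n-\frac12z^\top H_nz$ is $J$-smooth. By Definition 1 and (2), the function $V-\frac12z^\top H^*z$ is $K'$-smooth, where $K'=\min\{K,2J\}$. Lemma 12 and Markov's inequality show that, with probability at least $5/6$,

$$\|B-H^*\|_{\rm op}\lesssim K',\qquad\frac1N\sum_n\|B_n-H_n\|_{\rm op}^2\lesssim J^2.$$

Condition on this event. Since $H^*\succeq0$, we have $\|\hat H-B\|_{\rm op}\le\|H^*-B\|_{\rm op}$. Hence $\rho$ is $O(K')$-smooth.

**Full batch.** Take $G(z)=\nabla V(z)-\hat Hz$. Lemma 11 applies with $s=O(K)$, and each evaluation costs $N$ queries. The total is $O(Nd+NK^2d^2/\epsilon)$.

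**One control variate per datum.** With $n$ uniform, take

$$G(z)=\nabla V_n(z)-\nabla V_n(0)-B_nz+(B-\hat H)z.$$

This has mean $\nabla\rho(z)$ and satisfies

$$\|G(z)\|\le\big(J+\|B_n-H_n\|_{\rm op}+\|B-\hat H\|_{\rm op}\big)\|z\|.$$

Lemma 11 applies with $s=O(J)$, and each evaluation costs one query. The total is $O(Nd+J^2d^2/\epsilon)$.

Each method succeeds with probability at least $2/3$. ∎

*Proof of Corollary 8.* The upper bound is Theorem 7. By (1), Theorem 6 applies to any algorithm that achieves ELBO gap $\epsilon$. If $K\le\mu$ or $N\ge\kappa^2$, then $\min\{J^2,NK^2\}\le N\mu^2$, so the last entry of the minimum in (4) can be dropped. Adding (3) and (4) gives $Q^*(\epsilon)\gtrsim k^{-5}\mathcal Q(\epsilon)$. ∎
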